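# Calibrated Confidence Bounds for High-Dimensional Convex Optimization at the Cost of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization with $f$-divergences gives calibrated confidence bounds on the optimal population risk, but calibration can fail once the dimension $d$ exceeds the square root of the sample size $n$. We determine the dimensions in which such bounds exist, and we compute them at the cost of stochastic gradient descent. The losses are convex and may be nonsmooth. Besides moment bounds, we assume that the population risk is well conditioned and has $s>2$ derivatives near an interior minimizer. Using $O(n)$ subgradients and $O(d)$ memory, our method estimates the optimal value as well as if the minimizer were known, up to an error $O(\sqrt d/n+(d/n)^{s/2})$. A matching lower bound shows that efficient calibrated bounds exist if and only if $d=o(n^{1-1/s})$. For median regression with $\beta$-Hölder densities, $\beta\ge 1/2$, the critical exponent is $(\beta+1)/(\beta+2)$. For misspecified logistic regression, every $d\le n^{1-\eta}$ with $\eta>0$ is allowed.

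## 1 Introduction

A confidence bound on the best achievable risk tells us whether a model class is good enough for a task. Namkoong and Duchi [1] proposed computing such bounds at roughly the price of stochastic gradient descent (SGD), by minimizing the worst-case empirical risk over an $f$-divergence ball. Their calibration guarantee is for fixed dimension. In their largest experiment ($n\approx7\cdot10^5$, $d\approx5\cdot10^4$), they note that it no longer applies and choose the radius by hand. We ask what is possible in high dimensions, and at what cost.

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, let $\ell(\cdot;\xi)$ be convex, and let $\xi_1,\dots,\xi_n$ be i.i.d. Write
$$F(x)=\mathbb E[\ell(x;\xi)],\qquad V=\min_{x\in\mathcal X}F(x)=F(x^\star),\qquad \sigma^2=\operatorname{Var}(\ell(x^\star;\xi)).$$
With $p$ ranging over probability vectors, the robust bound is
$$u_n=\min_{x\in\mathcal X}\ \sup_{D_f(p\|\mathbb 1/n)\le\rho/n}\ \sum_{i=1}^np_i\ell(x;\xi_i).\tag{1}$$
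For fixed $d$, a unique minimizer and $f''(1)=2$, under regularity conditions [2] (see also [3, 4]),
$$\sqrt n\,(u_n-V)/\sigma\Rightarrow\mathsf N(\sqrt\rho,1),\qquad\text{so that}\qquad\mathbb P(V\le u_n)\to\Phi(\sqrt\rho).\tag{2}$$
We call any statistic $u_n$ *efficiently calibrated* on a sequence of problem classes if the normal limit (2) holds uniformly over them.

The bound (1) can lose this property at $d\approx\sqrt n$. Take $f(t)=(t-1)^2$ and $\ell(x;\xi)=\frac12\|x\|^2-a^\top x+\zeta$ on the unit ball, with $(a,\zeta)$ standard Gaussian, so that $V=0$. Suppose $\sqrt n\ll d\ll n$. Evaluating (1) at the sample mean $\bar a$ and applying Cauchy–Schwarz gives
$$u_n\le-\tfrac12\|\bar a\|^2+O_P(n^{-1/2})=-(1+o_P(1))\tfrac d{2n},$$
so the coverage tends to zero. Evaluating the fitted model on held-out data errs by the same order in the other direction. Non-asymptotic bounds [5] retain validity but are conservative.

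We show that when $F$ has smoothness $s>2$ near $x^\star$, the minimax root mean squared error for estimating $V$ is of order
$$\frac1{\sqrt n}+\Big(\frac dn\Big)^{s/2},\tag{3}$$
and that efficiently calibrated bounds exist exactly when $d=o(n^{1-1/s})$. There are no logarithmic factors in either statement. Our algorithm reads each observation twice and uses only loss values and subgradients. It requires no model for the data and no smoothness of individual losses.

Classical normal approximations for general M-estimators need $d^2\ll n$ or more [6]. Lin et al. [7] reach about $d\ll n^{2/3}$ for smooth estimating equations by the jackknife. Larger dimensions have been handled with special structure, such as least squares or Gaussian designs [8, 9].

The closest work concerns a *known* smooth functional of a high-dimensional parameter. Koltchinskii and Zhilova [10], following [11], found the rate (3) in the Gaussian shift model, and our first lower bound adapts their construction. Koltchinskii and Li [12] obtain this rate in general models from Taylor expansions with independent copies of a base estimator. They require that estimator to be $\sqrt n$-accurate in every direction. We use their distinction between directional and norm error.

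In our setting, such a base estimator is missing. The empirical minimizer can have bias $d/n$ in a fixed direction, and $F$ is unknown. Treating $F$ itself as the parameter does not resolve this. The empirical hinge risk is not differentiable, and even for logistic loss a single observation typically contributes order $d^{j/2}/n$ to the $j$th derivative. Our main step is to construct a directionally accurate estimator of $x^\star$ from subgradients alone. To our knowledge, root-$n$ inference for general convex M-estimation was not previously available for all $d\le n^{1-\eta}$, even with infinitely smooth population risk.

Section 2 gives the algorithm, and Section 3 its guarantees. Section 4 contains the lower bounds and Section 5 the examples. Proofs are in the appendices.

## 2 A debiased stochastic gradient algorithm

Let $g(x;\xi)$ be a measurable subgradient of $\ell(\cdot;\xi)$, and let $G(x)=\mathbb E[g(x;\xi)]$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$ for random $Z$.

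Fix $s>2$ and $K\ge2$, and put $N=\lceil s\rceil-1$. The class $\mathcal C_d(s,K)$ consists of the problems satisfying the following conditions, where $B$ is the open ball of radius $1/K$ about $x^\star$.

- **(A1)** $B\subset\mathcal X$, $\operatorname{diam}\mathcal X\le K$, and $K^{-1}I\preceq\nabla^2F\preceq KI$ on $B$.
- **(A2)** On $B$, $\|\nabla^jF\|\le K$ for $2\le j\le N$, and $\|\nabla^NF(x)-\nabla^NF(y)\|\le K\|x-y\|^{s-N}$.
- **(A3)** $\|u^\top g(x;\xi)\|_{2s}\le K$ for all $x\in\mathcal X$ and all unit vectors $u$.
- **(A4)** $\sigma\ge1/K$ and $\|\ell(x^\star;\xi)-V\|_4\le K$.

Throughout, $1\le d\le n$, $\varepsilon=\sqrt{d/n}$ and $H=\nabla^2F(x^\star)$. Constants $C$ depend only on $(s,K)$ unless stated otherwise, and $n$ exceeds such a constant. For $x\notin\mathcal X$, we define $\ell,g,F,G$ by evaluating them at the projection $\Pi_{\mathcal X}(x)$.

The algorithm rests on two classical identities. The first is the polar form, or blossom [13]. For a function $\phi$ and points $x_1,\dots,x_N$, define
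$$\mathsf B[\phi](x_1,\dots,x_N)=\sum_{\emptyset\ne S\subset[N]}\frac{(-1)^{N-|S|}|S|^N}{N!}\ \phi\Big(\frac1{|S|}\sum_{i\in S}x_i\Big).$$
For $N=2$ this is the split-sample jackknife.

**Lemma 1.** *Let $\phi(x)=A[x-y,\dots,x-y]$, where $A$ is a symmetric $j$-linear map and $0\le j\le N$. Then*
$$\mathsf B[\phi](x_1,\dots,x_N)=\binom Nj^{-1}\sum_{i_1<\dots<i_j}A[x_{i_1}-y,\dots,x_{i_j}-y].$$

Thus $\mathsf B$ removes every term in which an estimation error multiplies itself, without knowledge of $A$ or $y$.

The second identity is a finite-difference formula. With $\omega_j=(-1)^{j-1}\binom Nj/j$ for $1\le j\le N$ and $\omega_0=-\sum_{j\ge1}\omega_j$,
$$\sum_{j=0}^N\omega_j\pi(j)=\pi'(0)\quad\text{for every polynomial $\pi$ of degree at most }N.\tag{4}$$
Consequently $v\mapsto\sum_j\omega_jG(x_0+jv)$ is linear up to high order. When we run SGD on this map, the noise in the iterates creates almost no bias.

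Choose the parameters
$$\gamma=K^{-7},\quad T=\lceil2K^{10}\log n\rceil,\quad m=\Big\lfloor\frac n{6N^N}\Big\rfloor,\quad m_t=\Big\lceil\frac m{2(T-t+1)^2}\Big\rceil.$$
Put $\alpha=\min\{1,s-2\}$, and fix $\tau>0$ such that
$$(N+1)\tau<1/K,\qquad K((N+1)\tau)^\alpha\textstyle\sum_jj|\omega_j|\le1/(2K).\tag{5}$$
Let $\Pi_\tau$ be projection onto the ball of radius $\tau$ about the origin. Below, $\widehat g$ and $\widehat g_t$ are averages of $g(\cdot;\xi)$ over fresh batches of sizes $m$ and $m_t$.

---

**Algorithm 1** Confidence bound for the optimal value

1. Split the sample into halves. Lines 2 and 3 draw their batches from the first half.
2. Starting in $\mathcal X$, iterate $x\leftarrow\Pi_{\mathcal X}(x-\gamma\widehat g_t(x))$ for $t=1,\dots,T$. Call the result $x_0$.
3. Obtain $X_1,\dots,X_N$ from separate calls to Debias$(N-1)$.
4. For each $\xi_i$ in the second half, set $Y_i=\mathsf B[\ell(\cdot;\xi_i)](X_1,\dots,X_N)$.
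5. Repeat Lines 2–4 with the halves exchanged.
6. Return $\widehat V=\frac1n\sum_iY_i$ and $\widehat\sigma^2=\frac1n\sum_i(Y_i-\widehat V)^2$.

**Algorithm 2** Debias$(k)$

1. If $k=0$, return $x_0$.
2. Obtain $X_1,\dots,X_N$ from separate calls to Debias$(k-1)$.
3. Set $g^\circ=\mathsf B[\widehat g](X_1,\dots,X_N)$ and $v_0=0$.
4. For $t=1,\dots,T$, set
$$\widetilde v_t=v_{t-1}-\gamma\Big(g^\circ+\sum_{j=0}^N\omega_j\widehat g_t(x_0+jv_{t-1})\Big),\qquad v_t=\Pi_\tau(\widetilde v_t).$$
5. Return $\frac1N\sum_iX_i+v_T$.

---

Line 4 of Algorithm 2 approximates a Newton step. Chen, Liu and Zhang [14] do this with first differences of subgradients. The higher-order formula (4) is what controls the bias here.

For large $n$ we have $\sum_tm_t\le m$. Lines 2 and 3 of Algorithm 1 therefore use at most $m+2mN^N\le n/2$ observations. Each observation enters at most $2^N$ subgradient evaluations and $2^N$ loss evaluations. The run-time is $O(n\,\mathsf{Cost}(\mathrm{grad}))$ plus $O(\log n)$ projections and vector updates, where $\mathsf{Cost}(\mathrm{grad})$ is the cost of evaluating one loss and subgradient. The method stores $O(1)$ vectors.

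## 3 Error bounds

We measure random vectors both by their moments and by the weak norm
$$|Z|_{\mathrm w}=\sup_{\|u\|=1}\|u^\top Z\|_2 .$$
The weak norm controls both bias and directional variance. It satisfies $|Z|_{\mathrm w}\le\|Z\|_2$, and $|MZ|_{\mathrm w}\le\|M\|\,|Z|_{\mathrm w}$ for deterministic $M$.

We begin with a standard bound for the starting point, proved in Appendix A.2.

**Lemma 2.** *Under (A1) and (A3), $\|x_0-x^\star\|_{2s}\le C\varepsilon$.*

The next lemma, proved in Appendix A.3, shows what the polar form gains from independence.

**Lemma 3.** *Let $X_1,\dots,X_N$ be i.i.d., let $Z_i=X_i-x^\star$, and let $\bar Z$ be their average. Suppose $\|Z_1\|_{2s}\le C\delta$ with $\delta\le K+1$, and $|Z_1|_{\mathrm w}\le w$. Then, with $\mathsf B$ evaluated at $(X_1,\dots,X_N)$,*
$$|\mathsf B[G]-H\bar Z|_{\mathrm w}\le C(\delta w+\delta^{s-1}),\qquad\|\mathsf B[F]-V\|_2\le C(\delta w+\delta^s).$$

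Each level of the recursion therefore shrinks the weak error by a factor of order $\varepsilon$, until it reaches a floor. See Appendix A.4 for the proof of the resulting bound.

**Theorem 1.** *Let $X$ be the output of* Debias$(N-1)$*, and let $\delta=\varepsilon+\|x_0-x^\star\|$. Conditionally on $x_0$,*
$$\|X-x^\star\|_{2s}\le C\delta,\qquad|X-x^\star|_{\mathrm w}\le C(n^{-1/2}+\delta^{s-1}).$$
*The same bounds hold unconditionally with $\varepsilon$ in place of $\delta$.*

### 3.1 Calibrated bounds on the optimal value

Our main result compares $\widehat V$ with the estimate we would use if we knew $x^\star$.

**Theorem 2.** *For every problem in $\mathcal C_d(s,K)$,*
$$\Big\|\widehat V-\frac1n\sum_{i=1}^n\ell(x^\star;\xi_i)\Big\|_2\le C\Big(\frac{\sqrt d}n+\Big(\frac dn\Big)^{s/2}\Big).$$

Define $\widehat u_n(z)=\widehat V+z\widehat\sigma/\sqrt n$. For $z=\sqrt\rho$, this is the $\chi^2$-robust value of the corrected losses $Y_i$, with the constraint $p\ge0$ dropped.

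**Corollary 1.** *Let $\kappa_n=\varepsilon+\sqrt n\,\varepsilon^s$. For each $z\in\mathbb R$ there is a constant $C_z$, depending on $(s,K,z)$, such that*
$$\sup_t\Big|\mathbb P\Big(\frac{\sqrt n(\widehat u_n(z)-V)}\sigma\le t\Big)-\Phi(t-z)\Big|\le C_z\kappa_n^{2/3}.$$
*In particular, if $d=o(n^{1-1/s})$, then $\widehat u_n(\sqrt\rho)$ is efficiently calibrated. For $z>0$, the interval $[\widehat u_n(-z),\widehat u_n(z)]$ then has coverage tending uniformly to $2\Phi(z)-1$.*

We prove both statements in Appendix A.5.

### 3.2 Individual coefficients

One further correction extends the classical linear expansion of M-estimators to high dimensions. The proof is in Appendix A.6.

**Corollary 2.** *Let $u$ be a given unit vector, and suppose $d=o(n^{1-1/(s-1)})$. There is an estimator $\widehat\theta$, with the same order of cost, such that uniformly over $\mathcal C_d(s,K)$,*
$$\widehat\theta-u^\top x^\star=-\frac1n\sum_{i=1}^nu^\top H^{-1}g(x^\star;\xi_i)+o_P(n^{-1/2}).$$

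## 4 Lower bounds

The lower bounds apply to procedures that know the loss and have unlimited computation. By the *sample mixture* of a finite family of distributions, we mean the uniform mixture of their $n$-fold products.

**Theorem 3.** *Let $K\ge K_0(s)$ and $120\le d\le n$. There are a loss and two finite families of distributions, all giving problems in $\mathcal C_d(s,K)$ with the same $\sigma\in[1,2]$, such that:*

1. *the optimal value is a constant $V_+$ on one family and $V_-$ on the other, with $V_+-V_-=c_s(d/n)^{s/2}$ and $c_s>0$;*
2. *the two sample mixtures are within total variation distance $2e^{-d/80}$.*

Together with Section 3, this gives the characterization announced in the introduction. Both proofs are in Appendix B.1.

**Corollary 3.** *For $K\ge K_0(s)$, the minimax root mean squared error for $V$ over $\mathcal C_d(s,K)$ is of order (3). Efficiently calibrated bounds exist if and only if $d=o(n^{1-1/s})$.*

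The loss in Theorem 3 is built for the purpose. The same exponent also governs a standard problem, as we prove in Appendix B.2.

**Theorem 4.** *Let $\beta\ge1/2$, $s=\beta+2$, $K\ge K_0(s)$ and $n^\eta\le d\le n^{1-\eta}$ for a fixed $\eta>0$. Consider $\ell(x;a,y)=|y-a^\top x|$ with $a\sim\mathsf N(0,I_d)$. There are two finite families in $\mathcal C_d(s,K)$, with linear conditional medians and uniformly $\beta$-Hölder conditional densities, such that:*

1. *the optimal value is constant on each family, and the two values differ by at least $c_{s,\eta}(d/n)^{s/2}n^{-s\eta}$;*
2. *the total variation distance between the sample mixtures tends to zero.*

An interval with uniform 95% coverage must contain both values with probability at least $0.9-o(1)$ under either mixture. Since $\eta$ can be taken arbitrarily small, intervals of length $O_P(n^{-1/2})$ are impossible when $d=n^b$ and $(\beta+1)/(\beta+2)<b<1$.

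## 5 Examples

In the first two examples, $\mathcal X$ is a ball of fixed radius, $x^\star$ is a fixed distance from its boundary, and (A4) holds. The features satisfy $\mathbb E[aa^\top]\succeq cI$, and $\|u^\top a\|_{2s}$ is uniformly bounded over unit vectors $u$. This gives (A3). Neither model needs to be correctly specified.

**Logistic regression.** Let $\ell=\phi(ba^\top x)$ with $\phi(t)=\log(1+e^{-t})$ and $b\in\{\pm1\}$. All derivatives of $\phi$ are bounded, so Hölder's inequality bounds $\|\nabla^jF\|$ for $j\le N+1$. For a large constant $M$, Cauchy–Schwarz and Markov's inequality give
$$\mathbb E[(u^\top a)^2\,1\{|a^\top x|\le M\}]\ge c/2,$$
which yields (A1). With sub-exponential features, every $s$ is admissible. Corollaries 1 and 2 then apply whenever $d\le n^{1-\eta}$.

**Median regression.** Let $\ell=|y-a^\top x|$. Suppose the conditional density $p(\cdot\mid a)$ has uniformly bounded $\beta$-Hölder norm and $p(a^\top x^\star\mid a)\ge c$. Since
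$$\nabla^2F(x)=2\,\mathbb E[p(a^\top x\mid a)\,aa^\top],$$
Hölder's inequality gives (A2) with $s=\beta+2$, and continuity of the Hessian gives (A1). We obtain calibration for $d=o(n^{(\beta+1)/(\beta+2)})$. By Theorem 4 this exponent is sharp for $\beta\ge1/2$.

**Hinge loss.** The synthetic experiment of [1] has Gaussian features, labels given by a halfspace and flipped with probability $0.1$, and $\mathcal X$ a ball of radius 10. After a rotation, $ba=(U,W)$. Here $W\sim\mathsf N(0,I_{d-1})$, and $U$ is an independent half-normal variable whose sign is negative with probability $0.1$.

For a standard Gaussian $\zeta$, put $\Lambda(z,v)=\mathbb E(z+\sqrt v\zeta-U)_+$. For $x=(t,x_\perp)$ with $t>0$,
$$F(x)=t\,\Lambda(1/t,\|x_\perp\|^2/t^2).$$
The function $\Lambda$ solves the heat equation with Lipschitz initial data that are smooth on $z>0$. It is therefore smooth on $\{z>0,\ v\ge0\}$, and it does not depend on $d$.

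The minimizer has $x_\perp=0$ and $t=(2\log\frac98)^{-1/2}\approx2.06$. The Hessian eigenvalues there are $p_U(1/t)/t^3$ and $p_U(1/t)/t$, where $p_U$ is the density of $U$. The assumptions thus hold for every $s$, although the loss is nonsmooth.

**Limitations.** We have not optimized the constants, which grow quickly with $s$ and $K$, and the algorithm takes both as inputs. The results do not cover boundary minimizers or ill-conditioned risks, and they do not give calibration when $d$ is proportional to $n$.

## References

[1] H. Namkoong and J. Duchi. Stochastic gradient methods for distributionally robust optimization with $f$-divergences. *NIPS*, 2016.

[2] J. Duchi, P. Glynn and H. Namkoong. Statistics of robust optimization: a generalized empirical likelihood approach. arXiv:1610.03425.

[3] H. Lam and E. Zhou. The empirical likelihood approach to quantifying uncertainty in sample average approximation. arXiv:1604.02573.

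[4] A. Shapiro. Asymptotic analysis of stochastic programs. *Ann. Oper. Res.*, 1991.

[5] V. Guigues, A. Juditsky and A. Nemirovski. Non-asymptotic confidence bounds for the optimal value of a stochastic program. arXiv:1601.07592.

[6] X. He and Q.-M. Shao. On parameters of increasing dimensions. *J. Multivariate Anal.*, 2000.

[7] L. Lin, F. Su, W. Mou, P. Ding and M. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. Preprint, 2024.

[8] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[9] P. Sur and E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.

[10] V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.

[11] I. Ibragimov, A. Nemirovski and R. Khasminskii. Some problems of nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.*, 1986.

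[12] V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.

[13] L. Ramshaw. Blossoms are polar forms. *Comput. Aided Geom. Design*, 1989.

[14] X. Chen, W. Liu and Y. Zhang. First-order Newton-type estimator for distributed estimation and inference. *JASA*, 2022.

## A Proofs of Error Bounds

We first collect some consequences of the assumptions. On $B$ we have $G=\nabla F$, and $G(x^\star)=0$. By (A3), $\|G\|\le K$ everywhere. Hence $|F-V|\le K^2$, and
$$\|G(x^\star+z)\|\le K^2\|z\|\quad\text{for all }z.\tag{6}$$

Let $A_j=\nabla^jF(x^\star)$, $\mathcal T(z)=\sum_{j=2}^NA_j[z,\dots,z]/j!$ and $Q=\nabla\mathcal T$. For all $z\in\mathbb R^d$,
$$|F(x^\star+z)-V-\mathcal T(z)|\le C\|z\|^s,\qquad\|G(x^\star+z)-Q(z)\|\le C\|z\|^{s-1}.\tag{7}$$
For $\|z\|<1/K$ this is Taylor's theorem. For larger $z$ it follows from $N<s$ and the boundedness of $F-V$ and $G$.

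By convexity, for $x,y\in\mathcal X$ the difference $\ell(x;\xi)-\ell(y;\xi)$ lies between $g(y;\xi)^\top(x-y)$ and $g(x;\xi)^\top(x-y)$. Since projection is nonexpansive,
$$\|\ell(x;\xi)-\ell(y;\xi)\|_2\le2K\|x-y\|\quad\text{for all }x,y.\tag{8}$$

Put $j_t=T-t+1$. Apply the Marcinkiewicz–Zygmund inequality to each coordinate, and then Minkowski's inequality. For any $x$ independent of the batch, this gives
$$\|\widehat g_t(x)-G(x)\|_{2s}\le C\varepsilon j_t,\qquad|\widehat g_t(x)-G(x)|_{\mathrm w}\le Cj_t/\sqrt n,\tag{9}$$
where the second bound is a direct variance calculation. The same bounds hold for $\widehat g$ with $j_t$ replaced by 1.

Finally, let $q=1-K^{-10}/2$, so that $q^T\le1/n$.

### A.1 Proof of Lemma 1

With $z_i=x_i-y$,
$$|S|^N\phi\Big(\frac1{|S|}\sum_{i\in S}x_i\Big)=\sum_{(i_1,\dots,i_N)\in S^N}A[z_{i_1},\dots,z_{i_j}].$$
In the alternating sum over $S$, inclusion–exclusion cancels every tuple that omits an element of $[N]$. Only permutations remain. Each $j$-element set occurs as $\{i_1,\dots,i_j\}$ in $j!(N-j)!$ of them. ∎

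### A.2 Proof of Lemma 2

Let $x=x^\star+z\in\mathcal X$. If $x\in B$, then $G(x)^\top z\ge\|z\|^2/K$. Otherwise, monotonicity of $G$ along the segment from $x^\star$ to $x$ gives $G(x)^\top z\ge K^{-2}\|z\|\ge K^{-3}\|z\|^2$. In either case, (6) implies
$$\|z-\gamma G(x)\|^2\le(1-2\gamma K^{-3}+\gamma^2K^4)\|z\|^2\le q^2\|z\|^2.$$
By nonexpansiveness of the projection and (9),
$$\|x_0-x^\star\|_{2s}\le Kq^T+C\varepsilon\sum_{j\ge1}jq^{j-1}\le C\varepsilon.\qquad∎$$

### A.3 Proof of Lemma 3

Let $A$ be a $j$-linear form. Conditionally on $Z_2,\dots,Z_j$, the quantity $A[Z_1,\dots,Z_j]$ is a linear functional of $Z_1$ with norm at most $\|A\|\prod_{i\ge2}\|Z_i\|$. By independence, for $2\le j\le N$,
$$\|A[Z_1,\dots,Z_j]\|_2\le\|A\|\,w\,\|Z_1\|_2^{j-1}\le C\|A\|\delta w.\tag{10}$$

Replace $F$ and $G$ by the polynomials in (7). This changes $\mathsf B[F]$ by at most $C\max_i\|Z_i\|^s$, and $\mathsf B[G]$ by at most $C\max_i\|Z_i\|^{s-1}$. These errors have $L^2$ norms at most $C\delta^s$ and $C\delta^{s-1}$.

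Now apply Lemma 1. The constant term of $F$ gives $V$, and the linear term of $Q$ gives $H\bar Z$. Every other term of $\mathcal T$, or of $u^\top Q$ for a unit vector $u$, becomes an average of multilinear forms in at least two distinct $Z_i$. Each is bounded by (10). ∎

### A.4 Proof of Theorem 1

Condition on $x_0$ throughout, and put $z_0=x_0-x^\star$. Every output of Debias lies within $K+N\tau$ of $x^\star$. The claims are therefore trivial if $\delta$ exceeds a positive constant. We may assume $\delta\le\delta_0$ for a sufficiently small $\delta_0(s,K)\le\tau$.

**The difference operator.** Let $D(v)=\sum_j\omega_jG(x_0+jv)$. By (4), $\sum_j\omega_j=0$ and $\sum_jj\omega_j=1$, so
$$D(v)-Hv=\sum_j\omega_j\big(G(x_0+jv)-G(x_0)-jHv\big).$$
The Hessian is $\alpha$-Hölder on $B$ with constant $K$. Thus (5) gives $\|D(v)-Hv\|\le\|v\|/(2K)$ for $\|v\|\le\tau$. Since $\|I-\gamma H\|\le1-K^{-8}$,
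$$\|v-\gamma D(v)\|\le q\|v\|\quad\text{for }\|v\|\le\tau.\tag{11}$$

For a finer description, apply (4) to the polynomial $j\mapsto Q(z_0+jv)$ and use (7):
$$D(v)=(H+M)v+R(v),\qquad\|R(v)\|\le C(\delta+\|v\|)^{s-1}.\tag{12}$$
Here $M=\nabla Q(z_0)-H$ is deterministic given $x_0$, and $\|M\|\le C\delta$. For small $\delta_0$ we have $\|I-\gamma(H+M)\|\le q$.

**Moment bound.** We show by induction on $k\le N-1$ that the output of Debias$(k)$ is within $C\delta$ of $x^\star$ in $L^{2s}$. This is clear for $k=0$.

In a call at level $k$, the vectors $Z_i=X_i-x^\star$ are i.i.d., because they use disjoint batches. The induction hypothesis, (6) and (9) give $\|g^\circ\|_{2s}\le C\delta$. Let
$$\nu_t=\sum_j\omega_j(\widehat g_t-G)(x_0+jv_{t-1}),$$
which satisfies the bounds in (9). By (11),
$$\|v_t\|\le\|\widetilde v_t\|\le q\|v_{t-1}\|+\gamma\|g^\circ\|+\gamma\|\nu_t\|.$$
Unrolling this recursion gives
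$$\|\widetilde v_t\|_{2s}\le C\delta\sum_{i\ge0}q^i(j_t+i)\le C\delta j_t.\tag{13}$$
Since $j_T=1$, the output satisfies $\|\bar Z+v_T\|_{2s}\le C\delta$. There are fewer than $N$ levels, so the constants depend only on $(s,K)$.

**Weak bound.** Let $w_k$ be the weak error at level $k$, so that $w_0\le\delta$. Put $e_t=\bar Z+v_t$ and $\Delta=g^\circ-H\bar Z$. By (12),
$$e_t=\big(I-\gamma(H+M)\big)e_{t-1}+\gamma M\bar Z-\gamma\big(\Delta+R(v_{t-1})+\nu_t\big)+(v_t-\widetilde v_t).$$
We bound the terms in turn.

- We have $|M\bar Z|_{\mathrm w}\le C\delta w_{k-1}$.
- Lemma 3 and (9) give $|\Delta|_{\mathrm w}\le C(\delta w_{k-1}+\delta^{s-1}+n^{-1/2})$.
- By (9), $|\nu_t|_{\mathrm w}\le Cj_t/\sqrt n$.
- By (12) and (13), $\|R(v_{t-1})\|_2\le C(\delta j_t)^{s-1}$.
- The projection acts only when $\|\widetilde v_t\|>\tau$, so $\|v_t-\widetilde v_t\|\le\tau^{2-s}\|\widetilde v_t\|^{s-1}$. By (13), its $L^2$ norm is at most $C(\delta j_t)^{s-1}$.

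Since $\sum_jq^jj^{s-1}<\infty$ and $q^T\le1/n\le\delta$, unrolling yields
$$w_k=|e_T|_{\mathrm w}\le C(\delta w_{k-1}+n^{-1/2}+\delta^{s-1}).$$
Hence $w_{N-1}\le C(\delta^N+n^{-1/2}+\delta^{s-1})$. As $N\ge s-1$, this proves the conditional claims. Lemma 2 gives $\|\delta\|_{2s}\le C\varepsilon$, and integrating over $x_0$ gives the unconditional ones. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

Let $\Delta_i=Y_i-\ell(x^\star;\xi_i)$. The coefficients of $\mathsf B$ sum to one, by Lemma 1 with $j=0$. Thus (8) and Theorem 1 give $\|\Delta_i\|_2\le C\varepsilon$.

Given the first half of the sample, the $\Delta_i$ in the second half are i.i.d. with mean $\mathsf B[F]-V$. Their average differs from this mean by at most $C\varepsilon/\sqrt n$ in $L^2$. Apply Lemma 3 and Theorem 1 conditionally on $x_0$, and then Lemma 2:
$$\|\mathsf B[F]-V\|_2\le C\,\big\|\delta n^{-1/2}+\delta^s\big\|_2\le C(\varepsilon n^{-1/2}+\varepsilon^s).$$
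The same argument applies with the halves exchanged. The triangle inequality proves Theorem 2.

For the corollary, let $\widehat\sigma_\star$ be the sample standard deviation of the $\ell(x^\star;\xi_i)$. Then $|\widehat\sigma-\widehat\sigma_\star|^2\le\frac1n\sum_i\Delta_i^2$. By (A4),
$$\|\widehat\sigma_\star-\sigma\|_2\le\|\widehat\sigma_\star^2-\sigma^2\|_2/\sigma\le C/\sqrt n\le C\varepsilon.$$
Therefore
$$\frac{\sqrt n(\widehat u_n(z)-V)}\sigma=\frac1{\sigma\sqrt n}\sum_i(\ell(x^\star;\xi_i)-V)+z+R_n,\qquad\|R_n\|_2\le C_z\kappa_n.$$
For any $h>0$, the Berry–Esseen and Chebyshev inequalities bound the distance in the corollary by $Cn^{-1/2}+h+C_z\kappa_n^2/h^2$. Take $h=\kappa_n^{2/3}$. ∎

### A.6 Proof of Corollary 2

Let $\lambda=\sqrt\varepsilon$, which tends to zero. For large $n$, the tilted risk $F(x)-\lambda u^\top x$ has a minimizer $x_\lambda$ with $G(x_\lambda)=\lambda u$ and $\|x_\lambda-x^\star\|\le K\lambda$. The tilted problem satisfies (A1) and (A3) with $2K$ in place of $K$.

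Run Line 2 of Algorithm 1 on this problem, with parameters for $2K$ and $m$ further observations from the first half. These are available because $2m+2mN^N\le n/2$. Call the result $x_0'$, and put $h=(x_0'-x_0)/\lambda$. Lemma 2 and the continuity of the Hessian give
$$\|Hh-u\|_2\le C(\lambda^\alpha+\varepsilon/\lambda)\to0.$$

Replace $Y_i$ in Algorithm 1 by
$$Y_i'=u^\top\bar X-h^\top\mathsf B[g(\cdot;\xi_i)](X_1,\dots,X_N),$$
and let $\widehat\theta$ be the average over both halves. Given the first half, the mean of $Y_i'-u^\top x^\star$ on the second half is
$$(u-Hh)^\top\bar Z-h^\top(\mathsf B[G]-H\bar Z).$$
Given $x_0$, the vector $h$ is independent of the $X_i$. Theorem 1, Lemma 3 and $\sqrt n\,\varepsilon^{s-1}\to0$ therefore show that this mean is $o_P(n^{-1/2})$.

It remains to show that $Y_i'-u^\top x^\star+u^\top H^{-1}g(x^\star;\xi_i)$ has conditional variance $o_P(1)$. By (A3) and Theorem 1, it suffices to show that $|g(x;\xi)-g(x^\star;\xi)|_{\mathrm w}\to0$ uniformly as $\|x-x^\star\|\to0$.

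Let $v$ be a unit vector, $t=\|x-x^\star\|^{1/2}$, and $\Gamma(y)=(\ell(y+tv;\xi)-\ell(y;\xi))/t$. For $y\in\{x,x^\star\}$, the variable $\Gamma(y)-v^\top g(y;\xi)$ is nonnegative and has mean at most $Kt/2$. By (8), $\|\Gamma(x)-\Gamma(x^\star)\|_1\le4Kt$. Hence
$$\|v^\top(g(x;\xi)-g(x^\star;\xi))\|_1\le5Kt.$$
Interpolating with the $L^4$ bound from (A3) completes the proof. ∎

## B Proofs of Lower Bounds

Throughout, $\mathcal X$ is the ball of radius 2, $r=\varepsilon/8$ and $J=\lceil e^{d/20}\rceil$.

### B.1 Proofs of Theorem 3 and Corollary 3

Let $\xi=(a,\zeta)$, where $a\sim\mathsf N(\theta,I_d)$ and $\zeta\sim\mathsf N(0,1)$ are independent. Draw two lists $\Theta_+$ and $\Theta_-$, each of $J$ independent uniform points in $\{\pm r/\sqrt d\}^d$.

**Separation.** By Hoeffding's inequality, two given points are at distance less than $r$ with probability at most $e^{-d/8}$. All pairs are therefore $r$-separated, except with probability at most $8e^{-d/40}<1/2$.

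**Indistinguishability.** The statistic $\sqrt n\,\bar a$ is sufficient. Its density $p_\theta$ is Gaussian with mean in $\{\pm1/8\}^d$. Let $\bar p$ be the mixture over all $2^d$ means, and let $p_0$ be the standard Gaussian density. Since $\cosh\ge1$, we have $\bar p\ge e^{-d/128}p_0$, and so $\int p_\theta^2/\bar p\le e^{3d/128}$. By independence of the points,
$$\mathbb E\,\chi^2\Big(\frac1J\sum_{\theta\in\Theta_\pm}p_\theta\ \Big\|\ \bar p\Big)\le\frac{e^{3d/128}}J\le e^{-d/40}.$$
The expected total variation distance between the two sample mixtures is thus at most $e^{-d/80}$. By Markov's inequality, we can fix $r$-separated lists for which it is at most $2e^{-d/80}$.

**The loss.** Let $\varphi$ be smooth, equal to 1 near zero, and zero on $[1/5,\infty)$. Define
$$\psi(x)=c\,r^s\Big(\sum_{\theta\in\Theta_+}-\sum_{\theta\in\Theta_-}\Big)\varphi\Big(\frac{\|x-\theta\|^2}{r^2}\Big),\qquad\ell(x;\xi)=\tfrac12\|x\|^2+\psi(x)-a^\top x+\zeta.$$
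The bumps have disjoint supports, so $\|\nabla^j\psi\|\le cC_jr^{s-j}$ with $C_j$ independent of $d$. The cases $j=N$ and $j=N+1$ give the Hölder bound in (A2). For small $c$ we have $\|\nabla^2\psi\|\le1/2$, so the loss is convex and (A1) holds. Gaussian moments give (A3) and (A4).

For $\theta\in\Theta_\pm$, we have $\nabla F(\theta)=0$. Thus $x^\star=\theta$, $V_\pm=-r^2/2\pm cr^s$ and $\sigma^2=1+r^2$. This proves Theorem 3.

**The corollary.** Le Cam's inequality for the two mixtures gives a lower bound of order $\varepsilon^s$. Shifting the mean of $\zeta$ gives one of order $n^{-1/2}$, which also covers $d<120$. Theorem 2 gives the matching upper bound.

Corollary 1 gives calibration when $d=o(n^{1-1/s})$. If this condition fails, then along a subsequence $d\to\infty$ and $\sqrt n(V_+-V_-)/\sigma\ge c'>0$. Suppose $u_n$ were efficiently calibrated. Under the first mixture, the probability of $\{u_n\ge V_+\}$ would tend to $\Phi(\sqrt\rho)$. Under the second, its upper limit would be at most $\Phi(\sqrt\rho-c')$. This contradicts the vanishing total variation distance. ∎

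### B.2 Proof of Theorem 4

We perturb the conditional density near the median, on a scale finer than the accuracy with which the median can be located. Constants in this section may also depend on $\eta$.

Take $r$-separated points $\theta_1,\dots,\theta_J$ of norm $r$, as in B.1. Put $h=rn^{-\eta}$ and $L=\lceil1/\eta\rceil$. Fix smooth compactly supported functions as follows.

- The function $p$ is an even density equal to $1/8$ on $[-3,3]$.
- The function $v$ is odd and supported on $1\le|y|\le3$, with $|v|\le1/8$ and $\int_1^3v=1/8$.
- The function $w$ equals $\varphi^{(2L)}$, where $\varphi$ is even, supported on $[-\frac12,\frac12]$, and satisfies $\varphi^{(2L-2)}(0)>0$. We scale $\varphi$ so that $w$ and its first $\lceil\beta\rceil$ derivatives are bounded by $1/8$.

Let $w_h(y)=h^\beta w(y/h)$. Its $\beta$-Hölder norm is bounded independently of $h$ and $\eta$.

**The families.** For $j\le J$ and $k\in\{0,1\}$, write $t=a^\top\theta_j$. Under $P_{jk}$, the density of $y$ given $a$ is
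$$p(y)+t\,v(y)+k\,w_h(y-t)\quad\text{if }|t|\le\tfrac12,\qquad\qquad p(y-t)\quad\text{otherwise}.$$
In the first case, the mass below $t$ is $\frac12+\frac t8-\frac t8=\frac12$, because $w$ is even and integrates to zero. The conditional median is therefore always $t$, and $x^\star=\theta_j$.

For large $n$, the density is at least $1/16$ within distance 1 of the median, and the residual $y-t$ is bounded. This gives (A4), and the calculation in Section 5 gives (A1)–(A3).

Since $t\sim\mathsf N(0,r^2)$, the optimal value does not depend on $j$. Put $\pi=\mathbb P(|t|>\frac12)$. The values for $k=1$ and $k=0$ differ by
$$(1-\pi)h^s\int|y|\,w(y)\,dy=2(1-\pi)\varphi^{(2L-2)}(0)\,h^s.$$
As $r^2\le n^{-\eta}$, the probability $\pi$ decays faster than any power of $n$. This proves the first claim.

**Reduction to central observations.** To bound total variation, replace $p(y-t)$ by $p(y)$ when $|t|>\frac12$. This changes each sample law by at most $n\pi\to0$.

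Call an observation *central* if $|y|\le1$. In the modified model, this has probability $1/4$ given any $a$. Let $\mathcal D$ record which observations are central, together with the values of all the others. The joint law of the uniform index $j$ and $\mathcal D$ does not depend on $k$.

Given $(j,\mathcal D)$, the $n_c$ central observations are i.i.d. When $k=0$, their law is $P_c=\mathsf N(0,I_d)\times\mathrm{Unif}[-1,1]$. When $k=1$, their density with respect to $P_c$ is $1+S_j$, where
$$S_j=8\,w_h(y-a^\top\theta_j)\,1\{|a^\top\theta_j|\le\tfrac12\}.$$
Let $\bar P_k$ be the modified sample mixtures. Then
$$1+\chi^2(\bar P_1\|\bar P_0)=\mathbb E\big[(1+c_{jj'})^{n_c}\big],\qquad c_{jj'}=\mathbb E_{P_c}[S_jS_{j'}],\tag{14}$$
where $j$ and $j'$ are independent draws from the posterior given $\mathcal D$.

**Distinct indices.** For $j\ne j'$,
$$c_{jj'}=32h^{2\beta+1}\,\mathbb E\big[(w*w)\big(a^\top(\theta_j-\theta_{j'})/h\big)\big]+O(\pi).$$
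The argument of $w*w=(\varphi*\varphi)^{(4L)}$ is Gaussian with standard deviation at least $n^\eta$. Integrating by parts $4L$ times gives $|c_{jj'}|\le Cn^{-4L\eta}+O(\pi)=o(1/n)$. These pairs contribute at most $1+o(1)$ to (14).

**Equal indices.** Since $\beta\ge1/2$, we have $c_{jj}\le h^{2\beta+1}\le h^2$. Thus $(1+c_{jj})^{n_c}\le e^{nh^2}=e^{o(d)}$.

The probability that $j=j'$ is at most the Bayes probability of guessing $j$ from $\mathcal D$. This is in turn at most the Bayes probability of guessing $j$ from the whole sample when $k=0$.

Let $\Lambda_j$ be the likelihood ratio of that sample with respect to $(\mathsf N(0,I_d)\times p)^n$, and let $\mathbb E_0$ denote expectation under this reference law. Since $\int v^2/p\le1/2$, we have $\mathbb E_0\Lambda_j^2\le(1+r^2/2)^n\le e^{d/128}$. Therefore
$$\mathbb P(j=j')\le\frac1J\,\mathbb E_0\max_j\Lambda_j\le\frac1J\Big(\sum_j\mathbb E_0\Lambda_j^2\Big)^{1/2}\le e^{-d/40+d/256}.$$
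Equal indices thus contribute $o(1)$ to (14). It follows that $\chi^2(\bar P_1\|\bar P_0)\to0$, which proves the second claim. ∎
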